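# The Asymptotically Optimal Competitive Ratio for a Minimax Footprint under Fully Flexible Geographical Load Balancing

Claude

*Autonomous unpublished manuscript*

## Abstract

Equity-aware geographical load balancing (GLB) routes AI workloads so as to limit the largest long-term environmental footprint of any region. We determine how well this can be done online, for one footprint that is linear in the load and with unrestricted routing. Consider $N$ data centers of equal capacity whose footprint intensities lie in $[1,\theta]$. Suppose that at least a fraction $\sigma\in[0,1/2]$ of the total capacity is spare in every time slot, and put $\ell=\ln\min\{N,\theta/\sigma\}$. As $\ell\to\infty$, the optimal competitive ratio, deterministic or randomized, is
$$(1+o(1))\,\theta f(\ell/\theta),\qquad f(c)=1-(1+\sqrt{2c})\,e^{-\sqrt{2c}}.$$
With no spare capacity and $N\to\infty$, nothing improves on the ratio $\theta$ of proportional routing. Any fixed spare fraction lowers the ratio to $(1+o(1))\ln\theta$ as $\theta\to\infty$, however many regions there are. The lower bound persists with known workloads and any prediction window sublinear in the horizon. For the combined energy, carbon and water objective, with each coefficient varying within a factor $\theta$, we determine the worst-case ratio up to a constant factor.

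## 1 Introduction

Serving large AI models emits carbon and consumes water, and these burdens fall unevenly on the regions that host data centers. Since inference requests can be moved between regions, an operator has considerable control over who bears them. Li, Yang, Wierman, and Ren [1] proposed using this control to minimize the largest long-term regional footprint, together with the energy cost.

A long-term maximum ties all routing decisions together, yet the decisions must be made online. The algorithm eGLB of [1] comes within an additive constant of the offline time-averaged cost. That constant grows with the number of regions and does not vanish with the horizon. The experiments in [1] also show that 24 hours of predictions barely improve equity. This raises the question of how much any online algorithm could gain.

General load balancing theory gives a competitive ratio of $\Theta(\log N)$ [2, 3]. Its hard instances, however, forbid most assignments. In the full-flexibility scenario of [1], every request may go anywhere, and a poor location is only a bounded factor $\theta$ worse than a good one. What constrains the operator is the capacity of each data center in each slot. To our knowledge, the best previous guarantee in this setting is $\min\{\theta,O(\log N)\}$.

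In this paper, we show that the answer also depends on the spare fraction $\sigma$ of the capacity. For a single linear footprint, equal capacities and $\sigma\le1/2$, we find the optimal ratio, including its leading constant, whenever $\min\{N,\theta/\sigma\}$ is large (Theorems 1 and 2). Our algorithm lets each data center act as a seller that keeps pace with its best revenue in hindsight, and routes at the price that clears this market. Our lower bound uses workload peaks to force traffic onto regions that are already burdened. Appendix A treats the full objective of [1], with linear impacts, up to a constant factor.

In summary, spare capacity determines the worst-case value of online scheduling in a large fleet. Without it, ignoring all environmental data is asymptotically optimal. With it, the dependence on $\theta$ improves exponentially.

## 2 Problem Formulation

We use the model of [1] with full routing flexibility, perfectly right-sized clusters and linear impact functions.

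**Workload.** Data center $i\in\{1,\dots,N\}$, also called a site, holds a share $m_i>0$ of the total capacity. Thus $\sum_i m_i=1$, and we write $m=\min_i m_i$. Under full flexibility the gateways can be pooled. In slot $t=1,\dots,T$, a workload equal to a fraction $\rho_t$ of the total capacity arrives. A feasible decision is a vector of utilizations satisfying
$$0\le u_{i,t}\le1,\qquad \sum_i m_iu_{i,t}=\rho_t .$$
The idle share is $\sigma_t=1-\rho_t$, and we assume $\sigma_t\ge\sigma$ for all $t$. The experiments of [1] scale the peak workload to the installed capacity, so $\sigma=0$ is a case of interest.

**Footprint.** Running site $i$ at full load in slot $t$ has impact $\alpha_{i,t}\in[1,\theta]$. This intensity includes the carbon or water efficiency and any regional weight. For a set $S$ of slots, let
$$L_i(S)=\sum_{t\in S}\alpha_{i,t}u_{i,t}.$$
We write $L_i$ when $S$ contains all slots. Stars mark the quantities of an offline schedule.

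**Information.** An online algorithm knows $\theta$, $\sigma$ and the capacities. It sees $\rho_t$ and $(\alpha_{i,t})_i$ before deciding in slot $t$. Inputs are fixed in advance and otherwise arbitrary.

## 3 Asymptotically Optimal Equitable GLB

### 3.1 Objective

Let $\mathrm{ALG}=\max_iL_i$, and let $\mathrm{OPT}$ be its offline minimum. The competitive ratio is the supremum of $\mathbb E[\mathrm{ALG}]/\mathrm{OPT}$ over all horizons and nonzero inputs. Define
$$\ell=\ln\min\{1/m,\ \theta/\sigma\},\qquad f(c)=\int_0^ce^{-\sqrt{2y}}\,dy=1-(1+\sqrt{2c})e^{-\sqrt{2c}},$$
with $\theta/0=\infty$. For equal capacities, $1/m=N$. Throughout, $o(1)$ denotes a quantity that tends to zero as $\ell\to\infty$, uniformly in all other parameters.

The function $f$ is increasing and concave, with $f(0)=0$ and $f(\infty)=1$. From this and the integral formula,
$$ce^{-\sqrt{2c}}\le f(c)\le\min\{c,1\},\qquad \theta f(\ell/\theta)\ge f(1)\min\{\theta,\ell\}.\tag{1}$$

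Averaging over sites gives
$$\mathrm{OPT}\ge\sum_t\rho_t.\tag{2}$$
Hence *proportional routing*, $u_{i,t}=\rho_t$, is $\theta$-competitive.

### 3.2 An Online Algorithm

We first give a routine for a set $S$ of slots, revealed online, in which $\rho_t>0$ and $\sigma_t\in[\sigma_-,\sigma_+]\subseteq(0,1]$. Fix $\delta\in(0,1]$ and the price cap
$$P=\frac{5\theta}{\delta\sigma_-}.$$

**Budgets.** Let $b(S)$ be the least $b\ge0$ for which some feasible schedule satisfies
$$\sum_im_i\,(L_i^*(S)-b)^+\le b/P.\tag{3}$$
This relaxed optimum tolerates a small excess and is the value of a linear program. It is monotone in $S$, positive for nonempty $S$, and at most $\mathrm{OPT}$.

In slot $t$, the budget $B$ is the least integer power of $1+\delta$ that is at least $(1+\delta)\,b(S\cap[1,t])$. A *phase* is a maximal run of slots of $S$ with the same budget.

**Revenue in hindsight.** Each slot receives a price $\pi_t$. Site $i$ earns $\pi_tu_{i,t}$, which is $v_{i,t}=\pi_t/\alpha_{i,t}$ per unit of footprint. The site starts each phase with a reserve price $s_i\ge1$. For $z>0$, summing over the slots of the current phase so far, define
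$$U_i(z)=\sum_{\tau:\,v_{i,\tau}>z}\alpha_{i,\tau},\qquad 
y_i(z)=\begin{cases}B,&z<s_i,\\ \min\{B,U_i(z)\},&z\ge s_i,\end{cases}$$
$$V_i=\int_0^\infty y_i(z)\,dz,\qquad q_i=\sup\{z:y_i(z)=B\}\ge s_i .$$
Here $V_i$ is the best revenue in hindsight from a footprint budget $B$, when unused budget is worth $s_i$ per unit. The threshold $q_i$ is the marginal value of that budget. Since $y_i$ is nonincreasing,
$$y_i(z)=B\ \text{ for }z<q_i,\qquad y_i(z)=U_i(z)<B\ \text{ for }z>q_i.\tag{4}$$

**Supply.** Recording slot $t$ at a trial price $\pi$ would raise $y_i(z)$ by
$$\Delta_{i,t}(z)=\min\{\alpha_{i,t},B-y_i(z)\}\cdot\mathbf 1[z<\pi/\alpha_{i,t}].$$
The site offers just enough capacity to earn the resulting increase of $V_i$:
$$u_i(\pi)=\frac1\pi\int_0^\infty\Delta_{i,t}(z)\,dz\in[0,1].\tag{5}$$
This is the CR-Pursuit rule of Lin et al. [7] with target ratio one.

> **Algorithm 1 (market-clearing pursuit on $S$).** For each $t\in S$:
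>
> 1. Compute the budget $B$.
> 2. If a phase begins, set $s_i=\max\{1,\delta q_i/5\}$ using the final thresholds of the previous phase ($s_i=1$ in the first phase), and reset $U_i$ to zero.
> 3. Find $\pi_t\in[1,P]$ with $\sum_im_iu_i(\pi_t)=\rho_t$.
> 4. Set $u_{i,t}=u_i(\pi_t)$ and record the slot.

**Lemma 1.** *Step 3 always has a solution, and every solution satisfies $\pi_t\ge1/\sigma_+$. After every slot, $\sum_im_iq_i\le5/\delta$ and $q_i\le P$ for all $i$.*

*Proof.* We use induction over slots. The hypothesis and Step 2 give $\sum_im_is_i\le2$ and $s_i\le P$.

Take any trial price $\pi\in[1,P]$ with $\sum_im_iu_i(\pi)\le\rho_t$. Let $U_i,y_i,V_i,q_i$ denote the state after recording slot $t$ at this price. Put $b=B/(1+\delta)$. By the choice of $B$, some feasible schedule $u^*$ satisfies (3) on the slots of the current phase up to $t$. With all sums over $\tau$ and all footprints restricted to these slots, (5) gives
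$$\sum_im_i(V_i-Bs_i)\le\sum_\tau\pi_\tau\rho_\tau=\sum_im_i\int_0^P\sum_{\tau:\,v_{i,\tau}>z}\alpha_{i,\tau}u^*_{i,\tau}\,dz .$$
The integrand is at most $\min\{b,U_i(z)\}+(L_i^*-b)^+$. By (4), for $z\neq q_i$,
$$\min\{b,U_i(z)\}\le y_i(z)-\delta b\,\mathbf 1[z<q_i].$$
Integrating and using (3), we get
$$\sum_im_i(V_i-Bs_i)\le\sum_im_i(V_i-\delta bq_i)+b .$$
Thus $\delta b\sum_im_iq_i\le2B+b\le5b$, that is,
$$\sum_im_iq_i\le5/\delta.\tag{6}$$

By (4), $\Delta_{i,t}(z)=\alpha_{i,t}$ for $q_i<z<\pi/\alpha_{i,t}$. Therefore $u_i(\pi)\ge1-\theta q_i/\pi$. If the total supply at $\pi=P$ were below $\rho_t$, then (6) would apply and give
$$\sum_im_iu_i(P)\ge1-\frac{5\theta}{\delta P}=1-\sigma_-\ge\rho_t,$$
a contradiction. The supply is continuous in $\pi$ and vanishes at $\pi=1$, so a clearing price exists. Inequality (6) holds at that price. Also $q_i\le P$, because $s_i$ and all $v_{i,\tau}$ are at most $P$.

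Finally, $\Delta_{i,t}(z)=0$ for $z<1$. Hence $u_i(\pi)\le(1-\alpha_{i,t}/\pi)^+\le1-1/\pi$, and so $\pi_t\ge1/\sigma_t\ge1/\sigma_+$. ∎

**The complete algorithm.** Assume $\ell\ge1$. Set $\delta=\ell^{-1/3}$, $J=\lceil\ell^{1/3}\rceil$ and $w=(\ell+1)/J$.

Slots with $\rho_t=0$ or $\sigma_t<m/2$ are routed proportionally. Every other slot has $\sigma_t\ge\max\{\sigma,m/2\}>e^{-(\ell+1)}$ and is handled as follows.

* **Case (a), $\theta\le\ell^{0.9}$.** Route proportionally.
* **Case (b), $\theta\ge\ell^2$.** Run Algorithm 1 with $\sigma_-=\max\{\sigma,m/2\}$ and $\sigma_+=1$.
* **Case (c), $\ell^{0.9}<\theta<\ell^2$.** Divide these slots into the bands
$$S_j=\{t:e^{-(j+1)w}<\sigma_t\le e^{-jw}\},\qquad j=0,\dots,J-1.$$
Run a separate copy of Algorithm 1 on each band, taking its endpoints as $\sigma_-$ and $\sigma_+$.

**Theorem 1.** *In the model of Section 2, with arbitrary capacities, this deterministic algorithm satisfies*
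$$\mathrm{ALG}\le(1+o(1))\,\theta f(\ell/\theta)\cdot\mathrm{OPT}$$
*on every input. It needs neither $T$ nor $\mathrm{OPT}$ in advance.*

The proof is in Appendix B. The bands exploit the fact that high peaks also constrain the offline schedule. During such peaks it must run almost every site, which leaves those sites less footprint to spend on lower peaks. The relaxed optimum (3) detects this, while the exact optimum of a band could be determined by a few exceptional sites.

## 4 Worst-Case Instances

### 4.1 Construction

Let all capacities be equal, with $\sigma\le1/2$ and $N\ge6$. Fix $a\in[1,\theta]$ and $G>0$, and define
$$\nu=e^{-\sqrt{2G/(a+1)}},\qquad g(r)=\frac{a+1}2\big(\ln^+(r/\nu)\big)^2 ,$$
where $\ln^+x=\ln\max\{1,x\}$. Then $g(1)=G$.

**Data centers.** Set aside a set $D$ of $d=\lceil\sigma N\rceil$ sites. Order the other $n=N-d$ sites uniformly at random. For every integer $t\ge1$, let $A_t$ consist of the first
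$$n_t=\lceil ne^{-g(t/T)}\rceil$$
of them. These sets shrink over time.

**Intensities.** In slot $t$, the intensity is $\theta$ on $D$, $a$ on $A_t$, and $1$ elsewhere.

**Workloads.** With $k_t=\lfloor t/a\rfloor$, let $\rho_t=(n-n_{t+k_t})/N$. This is at most $1-\sigma$ and does not depend on the random order.

An offline scheduler rests the sites of $A_{t+k_t}$, which will keep their high intensity for a long time. An online scheduler cannot tell them apart from the other sites of $A_t$.

### 4.2 Results

**Theorem 2.** *Assume equal capacities and $\sigma\in[0,1/2]$. Consider any randomized online algorithm, even one that knows $T$ and all workloads and sees the intensities $W$ slots ahead, where $W/T\to0$. For all sufficiently large $T$, there is an input with*
$$\mathrm{OPT}\le T,\qquad\mathbb E[\mathrm{ALG}]\ge(1-o(1))\,\theta f(\ell/\theta)\,T .$$

The proof is in Appendix C. Together, the two theorems give our main result.

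**Corollary.** *For equal capacities and $\sigma\in[0,1/2]$, the optimal deterministic and randomized competitive ratios in the model of Section 2 are both $(1+o(1))\,\theta f(\ell/\theta)$.*

| Regime | Optimal ratio |
|---|---|
| $\sigma=0$, $\theta$ fixed, $N\to\infty$ | tends to $\theta$ |
| $\sigma>0$ fixed, $N\ge\theta\to\infty$ | $(1+o(1))\ln\theta$ |
| $\ell\to\infty$, $\ell/\theta\to0$ | $(1+o(1))\ln\min\{N,\theta/\sigma\}$ |
| $\ell=\theta\to\infty$ | $(f(1)+o(1))\,\theta$, where $f(1)\approx0.413$ |

Theorem 2 applies to eGLB with any learning rate and reference function, and to model predictive control with any fixed window. If energy costs the same per request at every site, it cancels from the additive gap studied in [1]. The theorem then shows that this gap, with unit weight on one footprint, is at least $(1-o(1))\theta f(\ell/\theta)-1$ for arbitrarily long horizons.

## 5 Related Work

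Equity-aware GLB was introduced in [1], from which we take the model. That long-term fairness objectives can rule out vanishing regret under adversarial inputs is known in related settings [11]. Our contribution is the exact leading order of the loss in terms of fleet size, intensity range and spare capacity.

For online load balancing, Azar, Naor, and Rom [2] proved a logarithmic lower bound using nested sets of machines, an idea that our construction adopts. Aspnes et al. [3] matched it with exponential potentials and doubling. Recent work extends logarithmic and polylogarithmic guarantees to other norms [4, 5]. The closest refinement is due to Chen, Penna, and Xu [6], who obtain $\Theta(\log(N/k))$ when every job has at least $k$ fastest machines. In our model the best site may be unique, and it may be full. Appendix A adapts the arguments of [3, 6].

Ratios logarithmic in a price range are familiar from one-way trading [8] and its extensions to general and multiple inventories [7, 9]. There, prices are exogenous, budgets are hard, and offers may be declined. Here all demand must be served, and the prices are chosen to achieve this. The lower bound on supply in Lemma 1 parallels [7, Lemma 2]. Writing revenue as an integral over price levels is a device from online allocation with free disposal [10].

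## 6 Concluding Remarks

We determined the asymptotically optimal competitive ratio for one linear minimax footprint under full flexibility, equal capacities and $\sigma\le1/2$. In large fleets, spare capacity moves it from $\theta$ to $\ln\theta$ along an explicit curve.

The result is worst-case and asymptotic, and it does not give the exact ratio for a fleet of ten sites. The leading constant for the combined energy, carbon and water objective remains open, as does the extension to nonlinear impact functions.

## Appendix A Extension to Energy Cost and Two Footprints

With linear impacts and the weights absorbed into the coefficients, $T$ times the objective of [1] is
$$E+\max_i\sum_t\alpha_{i,t}u_{i,t}+\max_i\sum_t\beta_{i,t}u_{i,t},\qquad E=\sum_{t,i}m_ip_{i,t}u_{i,t}.\tag{7}$$
In this appendix only, assume $p_{i,t}\in[p_0,\theta p_0]$, $\alpha_{i,t}\in[\alpha_0,\theta\alpha_0]$ and $\beta_{i,t}\in[\beta_0,\theta\beta_0]$. The scales $p_0,\alpha_0,\beta_0\ge0$ are known, and we normalize $\alpha_0+\beta_0=1$. The feasible decisions are as in Section 2.

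**Theorem 3.** *Objective (7) admits a deterministic online algorithm with ratio at most $\min\{\theta,32\ell+40\}$. For equal capacities, $\sigma\le1/2$ and sufficiently large $\ell$, the optimal ratio in the worst case over the scales is $\Theta(\min\{\theta,\ell\})$.*

*Proof.* The lower bound follows from Theorem 2 and (1), with $p_0=\beta_0=0$. Proportional routing is $\theta$-competitive on each term of (7). It remains to achieve $32\ell+40$.

Put $\gamma_{i,t}=\alpha_{i,t}+\beta_{i,t}\in[1,\theta]$ and $\kappa=\max\{1,p_0/\theta\}$, and ignore empty slots. Let $\Lambda$ be the least integer power of two that is at least the optimum of (7) on the slots seen so far, including the current one. A phase is a maximal run with constant $\Lambda$.

Count $E$ and $L_i=\sum_t\gamma_{i,t}u_{i,t}$ from the start of the phase, and let $x_i=e^{L_i/(2\Lambda)}$. In each slot, choose the feasible decision that minimizes the new value of
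$$\Phi=E+2\Lambda\kappa\sum_im_i(x_i-1).$$

Fix a moment in the phase, and let $u^*$ be optimal up to that moment. Then $E^*\le\Lambda$ and $L_i^*\le\Lambda$. By convexity and first-order optimality, slot $t$ raises $\Phi$ by at most $\sum_im_i(p_{i,t}+\kappa\gamma_{i,t}x_i)u^*_{i,t}$, where $x_i$ is evaluated after the slot. Since $x_i$ never decreases within a phase,
$$\Phi\le E^*+\kappa\sum_im_iL_i^*+\Lambda\kappa\sum_im_i(x_i-1).$$
The middle term is at most $\Lambda$. This is clear if $\kappa=1$, and otherwise it follows from $\kappa\gamma_{i,t}\le p_{i,t}$. Hence $E\le2\Lambda$ and $\sum_im_ix_i\le3$ at all times. In particular, $x_i\le3/m$.

Suppose that $\sigma>0$ and $u_{i,t}>0$. The sites that are not full in slot $t$ have total share at least $\sigma$, so one of them, $j$, has $x_j\le3/\sigma$ after the slot. Moving load from $i$ to $j$ cannot lower $\Phi$, so
$$\kappa x_i\le p_{j,t}+\kappa\gamma_{j,t}x_j\le\kappa(\theta^2+3\theta/\sigma)\le4\kappa(\theta/\sigma)^2 .$$
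Thus $x_i\le4e^{2\ell}$ always, and $L_i\le4\Lambda(\ell+1)$. The phase contributes at most $E+2\max_iL_i\le(8\ell+10)\Lambda$ to (7). The values of $\Lambda$ sum to at most four times the final optimum. ∎

## Appendix B Proof of Theorem 1

We first bound the footprint of Algorithm 1. Define
$$\varphi(\nu)=1-\nu+\nu\ln\nu,\qquad \Gamma=\frac2\delta\Big(2+\ln\frac5\delta\Big),$$
$$z_0=\max\Big\{1,\frac1{\theta\sigma_+}\Big\},\qquad Q=\min\Big\{P,\frac5{\delta m}\Big\}.$$
The function $\varphi$ is decreasing on $(0,1]$, and $\varphi(1)=0$.

**Lemma 2.** *For every site $i$ and every $\nu\in(0,1]$, Algorithm 1 satisfies*
$$L_i(S)\le\theta|S|\varphi(\nu)+(1+\delta)^2\,b(S)\big[\nu\ln^+(Q/z_0)+\Gamma\big].$$

*Proof.* Drop the index $i$ and write $\lambda(x)=\ln^+(x/z_0)$. Consider a phase with budget $B$, reserve price $s$ and final threshold $q$.

The slots with $v_t>q$ have total intensity less than $B$, by (4) applied just above $q$. They therefore contribute at most $B$.

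For each remaining slot, (5) gives
$$\alpha_tu_t=\frac1{v_t}\int_0^{v_t}\Delta_t(z)\,dz .$$
Over the phase, $\sum_t\Delta_t(z)\le B$ for all $z$, and the sum is zero for $z<s$. We split the integral at $z_0$.

*Levels below $z_0$.* If $z_0=1$, they contribute nothing. Otherwise Lemma 1 gives $v_t\ge z_0$, so they contribute at most $B$ over the phase.

*Levels above $z_0$.* We use $\Delta_t\le\theta$ together with
$$\frac1{v_t}\le\frac\nu z+\Big(\frac1{v_t}-\frac\nu z\Big)^+,\qquad\int_0^{v_t}\Big(\frac1{v_t}-\frac\nu z\Big)^+dz=\varphi(\nu).$$
The positive part contributes at most $\theta\varphi(\nu)$ per slot. Since $v_t\le q$, the term $\nu/z$ contributes at most $\nu B(\lambda(q)-\lambda(s))$ over the phase.

Now number the phases $1,\dots,K$, with budgets $B_k$, reserve prices $s_k$ and final thresholds $q_k$. We have shown that
$$L_i(S)\le\theta|S|\varphi(\nu)+2\sum_kB_k+\nu\sum_kB_k\big(\lambda(q_k)-\lambda(s_k)\big).$$
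Here $\lambda(s_1)=0$ and $\lambda(s_{k+1})\ge\lambda(q_k)-\ln(5/\delta)$. Because $B_k$ increases and $\lambda\ge0$, summation by parts gives
$$\sum_kB_k\big(\lambda(q_k)-\lambda(s_k)\big)\le B_K\lambda(q_K)+\ln(5/\delta)\sum_kB_k .$$
The claim follows from $\sum_kB_k\le2B_K/\delta$, from $B_K\le(1+\delta)^2b(S)$, and from $q_K\le Q$, which holds by Lemma 1. ∎

The next lemma shows that time spent at high peaks reduces the budgets of the lower bands. In case (c), put $Y=\mathrm{OPT}/(1-e^{-w})$. For $j\ge1$, put
$$h_j=\sum_{k\ge j}|S_k|,\qquad r_j=1-h_j/Y .$$
By (2), $h_1\le Y$. Hence $0\le r_1\le\dots\le r_J=r_{J+1}=1$.

**Lemma 3.** *If $e^w\ge5\theta/\delta^2$, then $b(S_j)\le Y(r_{j+2}+\delta)$ for $0\le j<J$.*

*Proof.* Let $u^*$ be optimal for the whole input. Let $I_i$ be the sum of $1-u^*_{i,t}$ over the slots in bands $j+2$ and higher. All intensities are at least one, so these slots give site $i$ a footprint of at least $h_{j+2}-I_i$. Therefore
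$$L_i^*(S_j)\le\mathrm{OPT}-h_{j+2}+I_i\le Yr_{j+2}+I_i .$$
The price cap of band $j$ is $P_j=5\theta e^{(j+1)w}/\delta$, and
$$\sum_im_iI_i\le h_{j+2}\,e^{-(j+2)w}\le\delta Y/P_j .$$
Thus $b=Y(r_{j+2}+\delta)$ satisfies (3). ∎

We can now prove the theorem. In a slot with $\sigma_t<m/2$, every feasible decision has $u^*_{i,t}>1/2$ for all $i$. These slots therefore contribute at most $2\,\mathrm{OPT}$ to any site's footprint. Note also that $\Gamma=O(\ell^{1/3}\ln\ell)$.

**Case (a).** The ratio is at most $\theta$, and $f(\ell/\theta)\ge f(\ell^{0.1})=1-o(1)$.

**Case (b).** Here $z_0=1$ and $Q\le5e^\ell/\delta$. Lemma 2 with $\nu=1$ bounds the ratio by
$$2+(1+\delta)^2\big(\ell+\ln(5/\delta)+\Gamma\big)=(1+o(1))\,\ell .$$
By (1), $\theta f(\ell/\theta)\ge\ell e^{-\sqrt{2/\ell}}=(1-o(1))\ell$.

**Case (c).** Since $w=\Theta(\ell^{2/3})$ and $\theta<\ell^2$, Lemma 3 applies for large $\ell$. In every band,
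$$\ln^+(Q/z_0)\le\ln(P\theta\sigma_+)=w+\ln(5\theta^2/\delta).$$
Set $x=\sqrt{2\ell/\theta}$ and $\nu=e^{-x}$. Apply Lemma 2 to band $j$ with a parameter $\nu_j$, where $\nu_0=1$ and $\nu_j=\nu/\max\{\nu,r_j\}$ for $j\ge1$.

Consider the first term of Lemma 2. For $j\ge1$ we have $|S_j|=Y(r_{j+1}-r_j)$. The function $r\mapsto\varphi(\nu/\max\{\nu,r\})$ is nonnegative and nondecreasing, so
$$\sum_j|S_j|\varphi(\nu_j)\le Y\int_\nu^1\varphi(\nu/r)\,dr=Y\Big(1-\nu-\nu x-\frac{\nu x^2}2\Big).\tag{8}$$

For the second term, $\nu_jr_{j+2}\le\nu+(r_{j+2}-r_j)$ when $j\ge1$. Telescoping gives
$$\sum_{j=0}^{J-1}\nu_j(r_{j+2}+\delta)\le J(\nu+\delta)+3 .$$
By Lemma 3, the second terms therefore sum to at most
$$(1+\delta)^2Y\Big[(\ell+1)(\nu+\delta)+3w+2J\big(\ln(5\theta^2/\delta)+\Gamma\big)\Big]=Y\big[\nu\ell+O(\ell^{2/3}\ln\ell)\big].\tag{9}$$

Add $\theta$ times (8) to (9). Since $\nu\ell=\theta\nu x^2/2$ and $1-\nu-\nu x=f(\ell/\theta)$, we obtain
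$$\mathrm{ALG}\le2\,\mathrm{OPT}+Y\big[\theta f(\ell/\theta)+O(\ell^{2/3}\ln\ell)\big].$$
Finally, $Y=(1+o(1))\mathrm{OPT}$, and $\theta f(\ell/\theta)\ge f(1)\ell^{0.9}$ by (1). The error terms are thus negligible. ∎

## Appendix C Proof of Theorem 2

We use the construction of Section 4.1. Write $\zeta=ne^{-G}$, so that $n_t\ge ne^{-g(t/T)}\ge\zeta$ for $t\le T$.

**Lemma 4.** *For every ordering of the sites, $\mathrm{OPT}\le T$.*

*Proof.* In slot $t$, run exactly the sites outside $D\cup A_{t+k_t}$, at full load. This serves the workload.

Fix a site outside $D$. Let $\tau$ be the last slot $t\le T$ in which it belongs to $A_t$, or $0$ if there is none. If the site runs in a slot $t\le\tau$, then $t+k_t>\tau$, and so $t>\tau-\lfloor\tau/a\rfloor$. There are at most $\lfloor\tau/a\rfloor$ such slots, each of intensity $a$. The $T-\tau$ later slots have intensity one. The footprint is at most $\tau+(T-\tau)=T$. ∎

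**Lemma 5.** *For any algorithm as in Theorem 2, with expectation over the ordering and the algorithm's randomness,*
$$\liminf_{T\to\infty}\frac{\mathbb E[\mathrm{ALG}]}T\ge\frac{a\,f\big(G/(a+1)\big)-a/\zeta}{1+ad/(\theta\zeta)} .$$

*Proof.* The $n-n_t$ sites outside $D\cup A_t$ each have utilization at most one. Hence
$$\frac1{n_t}\sum_{i\in A_t}u_{i,t}\ge1-\frac{n_{t+k_t}}{n_t}-\frac1\zeta\sum_{i\in D}u_{i,t}.\tag{10}$$

Let $i^\circ$ be the first site in the ordering. It belongs to every $A_t$, so its intensity is always $a$.

The sequence $n_t$ drops at most $N$ times, so $n_{t+W}=n_t$ in all but at most $NW$ slots. When this equality holds, the algorithm's information about the ordering is just $A_1,\dots,A_t$. Conditional on these sets and on the algorithm's randomness, $i^\circ$ is uniform on $A_t$. Then $\mathbb E[u_{i^\circ,t}]$ equals the expectation of the left side of (10). In the other slots it is smaller by at most one.

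The sites of $D$ have intensity $\theta$, so $\theta\sum_t\sum_{i\in D}u_{i,t}\le d\cdot\mathrm{ALG}$. Summing (10) and using $\mathrm{ALG}\ge L_{i^\circ}$, we get
$$\Big(1+\frac{ad}{\theta\zeta}\Big)\mathbb E[\mathrm{ALG}]\ge a\sum_{t=1}^T\Big(1-\frac{n_{t+k_t}}{n_t}\Big)-aNW.\tag{11}$$

By the definition of $n_t$,
$$\frac{n_{t+k_t}}{n_t}\le\exp\Big(g\big(\tfrac tT\big)-g\big(\tfrac{t+k_t}T\big)\Big)+\frac1\zeta .$$
The function $g$ is nondecreasing and uniformly continuous on $[0,2]$. For $r\ge\nu$, it satisfies
$$g\big((1+1/a)r\big)-g(r)\ge(a+1)\ln(1+1/a)\ln(r/\nu)\ge\ln(r/\nu).$$
Passing to the limit of the Riemann sums gives
$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\Big(1-\frac{n_{t+k_t}}{n_t}\Big)\ge\int_\nu^1\Big(1-\frac\nu r\Big)dr-\frac1\zeta=f\Big(\frac G{a+1}\Big)-\frac1\zeta .$$
Divide (11) by $T$ and use $W/T\to0$. ∎

It remains to choose the parameters. For large $\ell$, let
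$$a=\min\{\theta,\ell^2\},\qquad G=\ell-3\ln\ell .$$
Since $n\ge N/3$, we have $\zeta\ge Ne^{-\ell}\ell^3/3$. Moreover, $Ne^{-\ell}\ge1$ and $d/\theta\le\sigma N/\theta+1\le2Ne^{-\ell}$. Therefore
$$a/\zeta\le3/\ell,\qquad ad/(\theta\zeta)\le6/\ell .$$
Both corrections are negligible, because $\theta f(\ell/\theta)\ge f(1)$.

We now check that $a\,f(G/(a+1))\ge(1-o(1))\,\theta f(\ell/\theta)$.

* If $\theta\le\sqrt\ell$, then $a=\theta$ and $G/(a+1)\ge G/(2\sqrt\ell)\to\infty$. The left side is $(1-o(1))\theta$.
* If $\sqrt\ell<\theta\le\ell^2$, then $a=\theta$ and $G/(a+1)=(1-o(1))\ell/\theta$. The claim follows from the concavity of $f$ and $f(0)=0$.
* If $\theta>\ell^2$, then $a=\ell^2$ and $G/(a+1)\le1/\ell$. By (1), the left side is $(1-o(1))\ell$, while $\theta f(\ell/\theta)\le\ell$.

Take $T$ so large that $\mathbb E[\mathrm{ALG}]/T$ is at least the bound of Lemma 5 minus $1/\ell$. Some fixed ordering attains at least this expectation, and Lemma 4 applies to it. ∎
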